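# A Slepian inequality for the output quantile of reliability models with dependent inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

When only the margins of the inputs of a reliability model are known, a worst case is sought by minimizing a low output quantile over a family of copulas. This search would be simple if stronger correlation always lowered the quantile, but that is false in general. For a class of convex models, we prove that it is true below a probability level that depends neither on the dimension nor on the correlation matrix.

Let the output be minus a positively weighted sum of the inputs, and let $\bar\Phi$ be the standard normal survival function. For Gaussian copulas and generalized Pareto inputs with shapes in $[0,\xi]$, $\xi<1/2$, the $\alpha$-quantile is nonincreasing in every correlation when $\alpha\le\bar\Phi\big(\sqrt{(4+2\xi)/(1-2\xi)}\big)$. No such level exists for $\xi\ge1/2$. For lognormal inputs with log-standard deviations at most $\sigma$, the optimal level is $\bar\Phi(2\sigma)$. For Student copulas with $\nu>3$ degrees of freedom and Pareto shapes at least $1/\nu$, the critical shape is $1/2+1/(2\nu)$. Under a growth condition, the Gaussian result extends to convex models with positive interactions of bounded order.

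At the Gaussian levels, the worst case over Gaussian R-vines with at most $K$ dependent pairs consists of independent comonotone blocks. For identically distributed Pareto inputs with $\xi<1/2$, and below a smaller explicit level, the only nontrivial block is that of the $K+1$ largest weights. An idealized greedy pairwise search finds it.

## 1 Introduction

Structural reliability studies propagate random inputs $\mathbf X$ through a model $\eta$ and compare a low quantile of $\eta(\mathbf X)$ with a safety limit. The dependence between the inputs is seldom known. Benoumechiara, Michel, Saint-Pierre and Bousquet [3] proposed to minimize the quantile over parametric vine copulas, selecting the dependent pairs greedily and tuning their parameters on a grid. The size of this grid is exponential in the number of pairs.

Their study raises a structural question. They observe that the selected pairs often reach a Fréchet-Hoeffding bound, and that the grid could be restricted to these bounds if the quantile were monotone in the dependence parameters. They also exhibit Pareto portfolios for which the median is not monotone. When does increasing a correlation make the quantile worse?

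Slepian's inequality [18] answers this question for the maximum of Gaussian variables. Its extension to the supermodular order [4, 14] answers it for the expected shortfall of a sum. These results do not cover the quantile of a sum, because the indicator of a half-space is not supermodular. The resulting pitfall is described in [8].

Apart from linear functions of elliptical vectors, the results on quantiles that we know of mostly fix the model and let the level tend to zero. Under a nonsingular Gaussian copula, the first-order tail of a lognormal sum does not depend on the correlations [1], which appear only at second order [11]. Asymptotic orderings of heavy-tailed portfolios are obtained in [12] and asymptotic subadditivity in [6]. Concavity in the portfolio weights is proved in [9] below a level that depends on the portfolio. A worst-case search needs more, since it fixes the level and lets the correlation matrix vary, up to singular matrices.

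This article proves a comparison inequality for quantiles at a fixed level, uniformly in the dimension and the correlation matrix. For Pareto inputs it also determines how heavy the tails may be. Under Gaussian copulas, a uniform level exists for shapes in $[0,\xi]$ exactly when $\xi<1/2$, the condition for a finite variance. To our knowledge, no such inequality was available.

The proof combines three known tools. Plackett's identity [15] reduces the problem to the concavity of a weighted distribution function of the output. Such concavity can be checked ray by ray in polar coordinates, as in the theory of eventual convexity of chance constraints [16, 19], but the resulting level deteriorates with the dimension. We remove the dimension first. The weight involves only a few directions, and Ehrhard's symmetrization [7] replaces all the others by a single coordinate while preserving convexity. A related use of Ehrhard's inequality, for tail bounds on log-convex functions, is found in [10].

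Section 2 sets the framework and states the inequalities. Section 3 examines their sharpness. Section 4 draws the consequences for the search of a penalizing vine, and Section 5 gives numerical levels. Open questions are discussed in Section 6. The proofs are in Appendices A to C.

## 2 Monotonicity of the quantile of the output distribution

### 2.1 A general framework

Let $\mathbf X=(X_1,\dots,X_d)$ have continuous margins $F_1,\dots,F_d$. Small values of the output $\eta(\mathbf X)$ are the dangerous ones. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and a bar denotes a survival function.

Let $\Sigma$ be a correlation matrix, possibly singular, and let $Z=SN$ with $N\sim\mathcal N(0,\Sigma)$. The choice $S=1$ gives the Gaussian copula. An independent $S=(\chi^2_\nu/\nu)^{-1/2}$ gives the Student copula with $\nu$ degrees of freedom. If $\Psi$ is the distribution function of the score $Z_j$, the inputs are
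$$X_j=T_j(Z_j),\qquad T_j=F_j^{-1}\circ\Psi .$$
We define the *load* by
$$\ell(z)=-\eta\big(T_1(z_1),\dots,T_d(z_d)\big),$$
and denote by $G_\Sigma^{-1}(\alpha)$ the $\alpha$-quantile of the output $-\ell(Z)$.

The notation $\Sigma\le\Sigma'$ refers to the entrywise order. The model is *monotone below $\alpha_0$* if, whenever $\Sigma\le\Sigma'$,
$$G_{\Sigma'}^{-1}(\alpha)\le G_\Sigma^{-1}(\alpha)\qquad\text{for all }0<\alpha\le\alpha_0. \tag{1}$$

Our main example is the portfolio model of [3],
$$\eta(\mathbf x)=-\sum_{j=1}^d a_jx_j,\qquad a_j>0. \tag{2}$$
We write $\mathrm{GP}(\xi)$ for the generalized Pareto law with survival function $(1+\xi x)^{-1/\xi}$ on $[0,\infty)$, so that $\mathrm{GP}(0)$ is the exponential law. Scale parameters are absorbed in the weights.

### 2.2 Gaussian copulas

The first assumption concerns the whole model. The other two are alternative growth conditions on one input $j$.

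**Assumption A.** The load $\ell$ is convex and $C^2$ on $\mathbb R^d$, with $\partial_j\ell>0$ and $\partial_i\partial_j\ell\ge0$ for all $i,j$.

**Assumption B.** There are an integer $k_j\ge1$ and constants $\xi_j,c_j\ge0$ such that $\partial_j\ell$ is a finite sum of functions $z\mapsto g(Bz)$. Each $B$ is a $k_j\times d$ matrix with absolute row sums at most one, and each $g$ is a positive $C^1$ function satisfying
$$x\cdot\nabla\log g(x)\le\xi_j\|x\|_\infty^2+c_j,\qquad x\in\mathbb R^{k_j}.$$

**Assumption C.** There is $\sigma_j\ge0$ such that $\partial_j\ell$ is a finite sum of functions $z\mapsto ae^{\langle b,z\rangle}$ with $a>0$ and $\|b\|_1\le\sigma_j$.

**Theorem 1.** *Consider Gaussian copulas under Assumption A, and let $\Sigma\le\Sigma'$. Let $\beta>0$ be such that every pair $(i,j)$ with $\Sigma_{ij}<\Sigma'_{ij}$ meets one of the following conditions:*

*(i) both inputs satisfy Assumption B, $\xi_i+\xi_j<1$, and*
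$$\beta^2\ge\frac{k_i+k_j+c_i+c_j}{1-\xi_i-\xi_j};$$

*(ii) both inputs satisfy Assumption C, and $\beta\ge\sigma_i+\sigma_j$.*

*Then (1) holds with $\alpha_0=\bar\Phi(\beta)$* (proof in Appendix A).

The level depends on neither $d$ nor the two matrices. Inputs whose correlations do not change need no growth condition.

**Corollary 1.** *Consider the model (2) with Gaussian copulas, in any dimension and with any positive weights.*

*(i) If the inputs are generalized Pareto with shapes in $[0,\xi]$ and $\xi<1/2$, the model is monotone below*
$$\bar\Phi\left(\sqrt{\frac{4+2\xi}{1-2\xi}}\right).$$

*(ii) If the inputs are lognormal with log-standard deviations at most $\sigma$, the model is monotone below $\bar\Phi(2\sigma)$.*

Let us comment on the assumptions. For the model (2), Assumption A requires each $T_j$ to be smooth, increasing and convex, which is a form of right skewness. For other models, it also requires the inputs to reinforce one another. An input that reduces the load can be replaced by its opposite, which reverses the signs of its correlations.

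In Assumption B, $k_j$ measures the order of the interactions and $\xi_j$ the heaviness of the tail. The number of terms is unrestricted. For the model (2), one can take $k_j=1$, and the condition becomes
$$xT_j''(x)/T_j'(x)\le\xi_jx^2+c_j .$$

### 2.3 Student copulas

The method also applies in the presence of tail dependence.

**Theorem 2.** *Consider the model (2) with Student copulas, $\nu>2$. Suppose that each $T_j$ is nonnegative, convex and $C^2$, with $T_j'>0$ and*
$$xT_j''(x)/T_j'(x)\le\kappa<\frac{\nu-1}{2}\qquad\text{for all }x.$$
*Then the model is monotone below a level $\alpha_0>0$ that depends only on $\nu$ and $\kappa$.*

*In particular, let $\nu>3$ and let the inputs be generalized Pareto with shapes in $[1/\nu,\xi]$, where $\xi<\frac12+\frac1{2\nu}$. Then the model is monotone below a level that depends only on $\nu$ and $\xi$* (proof in Appendix A).

## 3 About the sharpness of the conditions

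We say that there is a *reversal at level $\alpha$* if $G_{\Sigma'}^{-1}(\alpha)>G_\Sigma^{-1}(\alpha)$ for some $\Sigma\le\Sigma'$ that differ only in the correlation of the pair $(1,2)$.

**Theorem 3.** *Consider the model (2), with weights $(\varepsilon,\varepsilon,1)$ in cases (i) to (iv) and $(\varepsilon,\varepsilon,1,\frac12)$ in case (v). The copulas are Gaussian except in (iv). Let $J\subset(0,1)$ be a nonempty open interval. In each case below, there is $\varepsilon>0$ for which a reversal occurs at some level in $J$.*

*(i) The inputs are $\mathrm{GP}(\xi_1)$, $\mathrm{GP}(\xi_2)$ and $\mathrm{GP}(0)$ with $\xi_1,\xi_2\ge0$. With $\zeta=\xi_1+\xi_2$, either $\zeta\ge1$, or $\frac13<\zeta<1$ and*
$$J\subset\Big(\bar\Phi\big(\sqrt{(3\zeta-1)/(1-\zeta)}\big),\ \tfrac12\Big).$$

*(ii) The inputs are lognormal with log-standard deviations $\sigma_1,\sigma_2,\sigma_3$, and $J\subset(\bar\Phi(\sigma_1+\sigma_2-\sigma_3),1)$.*

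*(iii) The three inputs are $\mathrm{GP}(\xi)$ with $\xi>\frac12$, and $J=(0,\alpha_0)$.*

*(iv) The copulas are Student with $\nu>2$, the inputs are $\mathrm{GP}(\xi)$, $\mathrm{GP}(\xi)$ and $\mathrm{GP}(1/\nu)$ with $\xi>\frac12+\frac1{2\nu}$, and $J=(0,\alpha_0)$.*

*(v) The four inputs are uniform on $[0,1]$, and $J\subset(0,\frac12)$*

(proof in Appendix B).

By (i), the restriction $\xi<1/2$ in Corollary 1 is necessary, and $\beta^2$ must grow like $(1-2\xi)^{-1}$ as $\xi$ approaches $1/2$. By (iii), taking identical margins does not move this boundary. Letting $\sigma_3$ tend to zero in (ii) shows that the level $\bar\Phi(2\sigma)$ is optimal. Case (iv) shows that the critical shape in Theorem 2 cannot be raised.

Case (v) shows that convexity cannot be dropped. In particular, monotonicity for additive models with uniform margins, which is invoked in Section 4.3.3 of [3], does not hold for all weights.

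## 4 Consequences for the choice of a penalizing structure

### 4.1 Bounds given by experts

For Gaussian and Student copulas, Kendall's tau of the pair $(i,j)$ is $\frac2\pi\arcsin\Sigma_{ij}$. Suppose that experts provide upper bounds $\tau_{ij}^+$ on these unconditional coefficients, and that $\Sigma^+_{ij}=\sin(\pi\tau^+_{ij}/2)$ defines a correlation matrix. If the model is monotone below $\alpha_0$, then $\Sigma^+$ is a worst case at every level $\alpha\le\alpha_0$. A single quantile estimation then replaces the grid search.

### 4.2 Sparse R-vines and the greedy search

An R-vine of Gaussian pair-copulas with parameters in $(-1,1)$ defines a Gaussian copula, and its parameters are partial correlations [2]. For $0\le K\le d-1$, let $\mathcal V_K$ be the set of correlation matrices obtained from all vine structures with at most $K$ nonzero parameters.

For a partition $\pi$ of $\{1,\dots,d\}$, let $\Sigma^\pi$ have entries $1$ within blocks and $0$ between blocks. It describes independent groups of comonotone inputs.

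**Theorem 4.** *Consider Gaussian copulas.*

*(i) Suppose that Assumption A holds and that every pair meets one of the conditions of Theorem 1. For $\alpha\le\bar\Phi(\beta)$,*
$$\inf_{\Sigma\in\mathcal V_K}G_\Sigma^{-1}(\alpha)=\min\big\{G_{\Sigma^\pi}^{-1}(\alpha):\ \pi\text{ has at least }d-K\text{ blocks}\big\}.$$

*(ii) In the model (2), let $a_1\ge\dots\ge a_d$ and let all inputs be $\mathrm{GP}(\xi)$ with $0\le\xi<1/2$. If*
$$\alpha\le\bar\Phi\left(\sqrt{\frac{6+2\xi}{1-2\xi}}\right),$$
*the minimum is attained by the block $\{1,\dots,K+1\}$ together with singletons* (proof in Appendix C).

Part (i) accounts for the frequent appearance of Fréchet-Hoeffding bounds in [3], for the models that it covers. Neither intermediate parameter values nor conditional pair-copulas can improve on them. This conclusion needs the full inequality (1), since knowing the worst case among all Gaussian copulas says nothing about sparse ones.

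In part (ii), the optimal structures are nested. Consider the greedy algorithm of [3] in an idealized form: it uses Gaussian pair-copulas and exact quantiles, takes the infimum over the selected parameters, and places the selected pairs in the first tree whenever possible. Once it has selected $(1,2),\dots,(1,K)$, the candidate $(1,K+1)$ attains the infimum over all of $\mathcal V_K$. If ties are resolved in favor of this candidate, the algorithm is therefore globally optimal at every step.

## 5 Applications

### 5.1 Pareto portfolios

The following levels, rounded down, are valid for Gaussian copulas in every dimension.

| Shape $\xi$ | $0$ | $0.1$ | $0.25$ | $1/3$ |
|---|---|---|---|---|
| Monotonicity (Corollary 1) | $2.2\cdot10^{-2}$ | $1.0\cdot10^{-2}$ | $1.3\cdot10^{-3}$ | $9\cdot10^{-5}$ |
| Greedy optimality (Theorem 4) | $7\cdot10^{-3}$ | $2.6\cdot10^{-3}$ | $1.5\cdot10^{-4}$ | $3.8\cdot10^{-6}$ |

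The numerical experiments of [3] use $\xi=0.75$ and the median. Theorem 3(iii) shows that non-monotonicity for this shape is not an effect of the median alone. With suitable weights, it persists at arbitrarily small levels.

### 5.2 Power-law models

Physical models are often sums of power laws,
$$\eta(\mathbf x)=y_0-\sum_m a_m\prod_{j=1}^d x_j^{e_{mj}},\qquad a_m>0,\quad e_{mj}\ge0,$$
where each input appears in at least one term. Let the inputs be lognormal with log-standard deviations $s_j$, and put $\sigma=\max_m\sum_je_{mj}s_j$.

Up to a constant, the load is a positive combination of functions $e^{\langle b,z\rangle}$ with $b\ge0$ and $\|b\|_1\le\sigma$. Assumptions A and C hold, so under Gaussian copulas the model is monotone below $\bar\Phi(2\sigma)$. This includes the level $1\%$ as soon as $\sigma\le1.16$, whatever the number of terms.

## 6 Conclusion and discussion

For the convex models studied here, a low output quantile is monotone in every correlation below a level that does not depend on the dimension. The continuous search over sparse Gaussian vines then reduces to a choice of comonotone blocks. With Pareto inputs and Gaussian copulas, the uniform guarantee stops when the variance becomes infinite.

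Several questions remain open. The Pareto level in Corollary 1 is not shown to be optimal, although its logarithm has the right order near $\xi=1/2$. The Student level is not given in closed form, and the critical Student shape itself is not treated. We do not know whether the dependence on the interaction order in Theorem 1(i) is necessary. Finally, vines of Archimedean pair-copulas would require a substitute for Ehrhard's inequality.

## Appendix A. Proof of the monotonicity results

### A.1 Quantiles and test functions

If the support of a real random variable $L$ is an interval, then for each $\alpha\in(0,1)$ a unique number $Q(\alpha)$ satisfies
$$\mathbb P(L>Q(\alpha))\le\alpha\le\mathbb P(L\ge Q(\alpha)).$$
By uniqueness, $Q(\alpha)$ is continuous under convergence in distribution. This applies to $L=\ell(Z)$, because $\ell$ is continuous and the support of $Z$ is a linear subspace. Hence $Q_\Sigma(\alpha)=-G_\Sigma^{-1}(\alpha)$ is continuous in $\Sigma$, and also in the weights of (2).

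For an open interval $I$, let $\mathcal H(I)$ be the set of smooth nondecreasing functions whose derivative has compact support in $I$.

**Lemma 1.** *Let $L_\lambda$, $0\le\lambda\le1$, be atomless variables whose supports are intervals and whose laws depend continuously on $\lambda$. Put $t_0=\max_\lambda Q_\lambda(\alpha_0)$. Suppose that $\mathbb Eh(L_\lambda)\le\mathbb Eh(L_1)$ for all $\lambda$ and all $h\in\mathcal H((t_0,\infty))$. Then $Q_\lambda(\alpha)\le Q_1(\alpha)$ for all $\lambda$ and all $\alpha\le\alpha_0$.*

*Proof.* Approximating indicators gives $\mathbb P(L_\lambda>t)\le\mathbb P(L_1>t)$ for $t\ge t_0$. Take $t=t_0$ and a value of $\lambda$ attaining the maximum. Then $\alpha_0\le\mathbb P(L_1>t_0)$, so $Q_1(\alpha_0)\ge t_0$.

For $\alpha\le\alpha_0$, we may therefore take $t=Q_1(\alpha)$. This gives $\mathbb P(L_\lambda>t)\le\alpha$, hence $Q_\lambda(\alpha)\le t$. ∎

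### A.2 Concavity of weighted distribution functions

Let $\gamma_n$ be the standard Gaussian measure on $\mathbb R^n$. Ehrhard's inequality [7] states that, for convex sets $A,B$ of positive measure and $0<\lambda<1$,
$$\Phi^{-1}\big(\gamma_n(\lambda A+(1-\lambda)B)\big)\ge\lambda\Phi^{-1}(\gamma_n(A))+(1-\lambda)\Phi^{-1}(\gamma_n(B)).$$
The next lemma is Ehrhard's symmetrization, with the scale kept as an additional coordinate.

**Lemma 2.** *Let $f$ be convex on $\mathbb R^k\times\mathbb R^n$. Let $N_1\in\mathbb R^k$, $N_2\in\mathbb R^n$ and $N_0\in\mathbb R$ be standard Gaussian, and let $S>0$, all independent. There is a convex set $\mathcal A\subset\mathbb R\times\mathbb R^k\times\mathbb R\times(0,\infty)$, whose sections $\mathcal A_t$ increase with the first coordinate $t$, such that for all $t$ and all measurable $w\ge0$,*
$$\mathbb E\big[w(SN_1,S)\mathbf 1\{f(SN_1,SN_2)\le t\}\big]=\mathbb E\big[w(SN_1,S)\mathbf 1\{(SN_1,SN_0,S)\in\mathcal A_t\}\big].$$

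*Proof.* Put $E_{t,x}=\{y:f(x,y)\le t\}$ and
$$\mathcal A=\big\{(t,x,v,s):\ s>0,\ \Phi(v/s)<\gamma_n(E_{t,x}/s)\big\}.$$
The sections increase with $t$. Given $(N_1,S)$, both events in the statement have probability $\gamma_n(E_{t,SN_1}/S)$, which proves the identity.

Let $(t,x,v,s)$ be a convex combination, with weights $\lambda_1,\lambda_2>0$, of two points $(t_a,x_a,v_a,s_a)$ of $\mathcal A$. Convexity of $f$ gives
$$\frac{E_{t,x}}s\supset\frac{\lambda_1s_1}s\cdot\frac{E_{t_1,x_1}}{s_1}+\frac{\lambda_2s_2}s\cdot\frac{E_{t_2,x_2}}{s_2}.$$
The two coefficients sum to one, and the two sets are convex with positive measure. Ehrhard's inequality yields
$$\Phi^{-1}\big(\gamma_n(E_{t,x}/s)\big)>\frac{\lambda_1v_1+\lambda_2v_2}s=\frac vs .$$
Thus $\mathcal A$ is convex. ∎

**Lemma 3.** *Let $\mathcal A\subset\mathbb R\times\mathbb R^n$ be convex with increasing sections, and let $o\in\mathcal A_{t_0}$. Let $p\ge0$ be such that $M(t)=\int_{\mathcal A_t}p$ is finite for all $t$. Suppose that, for each unit vector $e$, the function $r\mapsto r^{n-1}p(o+re)$ is nonincreasing on the part of the ray lying outside $\mathcal A_{t_0}$. Then $M$ is concave on $[t_0,\infty)$.*

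*Proof.* For $t\ge t_0$, let $r_t(e)=\sup\{r:o+re\in\mathcal A_t\}\in[0,\infty]$. This is nondecreasing in $t$, and it is concave in $t$ because $\mathcal A$ is convex. In polar coordinates,
$$M(t)=\int_{\mathbb S^{n-1}}P_e(r_t(e))\,de,\qquad P_e(r)=\int_0^ru^{n-1}p(o+ue)\,du.$$
Each $P_e$ is nondecreasing, and it is concave beyond $r_{t_0}(e)$. Hence $t\mapsto P_e(r_t(e))$ is concave. This includes infinite radii: if the radius is infinite at one endpoint of an interval, it is infinite in its interior. Integration over $e$ concludes the proof. ∎

If a nondecreasing function $M$ is concave on $(t_0,\infty)$ and $h\in\mathcal H((t_0,\infty))$, then in the sense of distributions
$$\int h''\,dM=-\langle M'',h'\rangle\ge0. \tag{3}$$

**Proposition 1.** *Let $f$ be convex on $\mathbb R^n$, let $N\sim\gamma_n$, and suppose that $\mathbb P(f(N)\le t_0)\ge\Phi(\beta)$ with $\beta>0$. Let $w\ge0$ be $\gamma_n$-integrable and satisfy one of the following conditions:*

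*(a) $w$ depends only on the projection onto a subspace of dimension at most $k$, and $r\mapsto r^kw(rx)e^{-r^2/2}$ is nonincreasing on $[\beta,\infty)$ for every $|x|\le1$;*

*(b) $w(x)=e^{\langle a,x\rangle}$ with $|a|\le\beta$.*

*Then $\mathbb E[h''(f(N))w(N)]\ge0$ for all $h\in\mathcal H((t_0,\infty))$.*

*Proof.* By (3), it suffices to show that $M(t)=\mathbb E[w(N)\mathbf 1\{f(N)\le t\}]$ is concave for $t\ge t_0$.

(a) After adding idle coordinates and rotating, we may assume that $n>k$ and that $w$ depends on the first $k$ coordinates. Apply Lemma 2 with $S=1$ and keep the slice $s=1$. We obtain a convex set with sections $\mathcal A_t\subset\mathbb R^{k+1}$ such that
$$\gamma_{k+1}(\mathcal A_t)=\mathbb P(f(N)\le t),\qquad M(t)=\int_{\mathcal A_t}w\,d\gamma_{k+1}.$$
If $y\notin\mathcal A_{t_0}$, then $\mathcal A_{t_0}$ lies in a half-space whose boundary contains $y$. Its measure is therefore at most $\Phi(|y|)$, which forces $|y|\ge\beta$. Lemma 3 now applies in $\mathbb R^{k+1}$ with $o=0$.

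(b) Here $M(t)=e^{|a|^2/2}\Phi(u(t))$, where $u(t)=\Phi^{-1}(\mathbb P(f(N+a)\le t))$. The Neyman-Pearson lemma gives $u(t)\ge\beta-|a|\ge0$ for $t\ge t_0$. On this range, $u$ is concave by Ehrhard's inequality. Since $\Phi$ is increasing and concave on $[0,\infty]$, $M$ is concave. ∎

### A.3 Proofs

Let $\Sigma,\Sigma'$ be positive definite, put $\Sigma_\lambda=(1-\lambda)\Sigma+\lambda\Sigma'$, and let $h$ be smooth with compactly supported derivative. We use Plackett's formula
$$\frac d{d\lambda}\mathbb E_\lambda h(\ell)=\sum_{i<j}(\Sigma'_{ij}-\Sigma_{ij})\,\mathbb E_\lambda\Big[S^2\big(h''(\ell)\,\partial_i\ell\,\partial_j\ell+h'(\ell)\,\partial_i\partial_j\ell\big)\Big], \tag{4}$$
where only pairs with $\Sigma'_{ij}\ne\Sigma_{ij}$ are included. We need it in two settings.

*The setting of Theorem 1.* The Gaussian density $\varphi_\lambda$ satisfies
$$\partial_\lambda\varphi_\lambda=\sum_{i<j}(\Sigma'_{ij}-\Sigma_{ij})\partial_i\partial_j\varphi_\lambda .$$
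As $h$ is bounded, we can differentiate under the integral.

Integrating the bound of Assumption B along rays gives
$$g(x)\le C(1+\|x\|_\infty)^{c_j}e^{\xi_j\|x\|_\infty^2/2}.$$
The coordinates of $BZ$ are centered Gaussian variables with variance at most one, and $\xi_i+\xi_j<1$. Hence $\partial_i\ell$ and $\partial_i\ell\,\partial_j\ell$ are integrable, even after multiplication by a polynomial. The same is clear under Assumption C.

If $u\in C^1\cap L^1(\mathbb R^d)$ and $\partial_ju$ is bounded below by an integrable function, a cutoff argument and Fatou's lemma show that $\partial_ju$ is integrable with integral zero. Apply this to $\partial_i(h(\ell)\partial_j\varphi_\lambda)$ and to $\partial_j(h'(\ell)\partial_i\ell\,\varphi_\lambda)$. For nondecreasing $h$ we have $h'(\ell)\partial_i\partial_j\ell\ge0$, so both applications are legitimate and give (4).

*The setting of Theorems 2 and 3.* The load is additive and $\mathbb ES^2<\infty$. Each $\partial_j\ell$ is bounded on $\{\ell\le t\}$. For uniform margins this is immediate. In the other cases, the $T_j$ are nonnegative, increasing and convex, so each $z_j$ is bounded above on this set. The same integrations by parts give (4) conditionally on $S$, and we then integrate over $S$. The right-hand side is continuous in the matrix, so the formula extends to singular matrices.

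*Proof of Theorem 1.* We may replace the two matrices by $(1-\delta)\Sigma+\delta I$ and $(1-\delta)\Sigma'+\delta I$, and let $\delta\to0$ at the end. They are then positive definite, and $\ell(Z)$ is atomless because $\partial_1\ell>0$.

Put $t_0=\max_\lambda Q_{\Sigma_\lambda}(\bar\Phi(\beta))$ and take $h\in\mathcal H((t_0,\infty))$. Fix $\lambda$ and write $Z=RN$, where $N\sim\gamma_d$ and $RR^\top=\Sigma_\lambda$. The rows of $R$ are unit vectors. The function $f(x)=\ell(Rx)$ is convex and satisfies $\mathbb P(f(N)\le t_0)\ge\Phi(\beta)$.

For a pair in case (i), the product $\partial_i\ell\,\partial_j\ell$ is a finite sum of weights
$$w(x)=g(BRx)\,\tilde g(\tilde BRx).$$
Each depends on at most $k=k_i+k_j$ directions. The rows of $BR$ and $\tilde BR$ have Euclidean norm at most one. Thus, for $|x|\le1$ and $r\ge\beta$,
$$r\frac d{dr}\log\big(r^kw(rx)e^{-r^2/2}\big)\le k+c_i+c_j-(1-\xi_i-\xi_j)r^2\le0 .$$
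This is condition (a) of Proposition 1.

For a pair in case (ii), the product is a positive combination of weights $e^{\langle a,x\rangle}$ with $|a|\le\sigma_i+\sigma_j\le\beta$. This is condition (b).

In both cases $\mathbb E_\lambda[h''(\ell)\partial_i\ell\,\partial_j\ell]\ge0$. The remaining term in (4) is nonnegative by Assumption A. Hence $\mathbb E_\lambda h(\ell)$ is nondecreasing in $\lambda$, and Lemma 1 gives (1). ∎

*Proof of Corollary 1.* Let $m=\varphi/\bar\Phi$, so that $m'=m(m-x)>0$. We use the classical bounds on the Mills ratio,
$$\frac{x(x^2+3)}{x^2+2}\le m(x)\le x+\frac1x\qquad(x>0). \tag{5}$$
For $\mathrm{GP}(\xi)$ we have $T'=m\bar\Phi^{-\xi}$ and $T''/T'=(1+\xi)m-x>0$. Hence $T$ is convex, and
$$xT''(x)/T'(x)\le\xi x^2+1+\xi\qquad(x\in\mathbb R). \tag{6}$$
Indeed, the left-hand side is nonpositive for $x\le0$, and (5) covers $x>0$. Part (i) follows from Theorem 1(i) with $k_j=1$, $\xi_j=\xi$ and $c_j=1+\xi$. Part (ii) follows from Theorem 1(ii). ∎

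*Proof of Theorem 2.* We first choose the level. Let $V=(SN_1,SN_0,S)\in\mathbb R^2\times\mathbb R\times(0,\infty)$, with the notation of Lemma 2. Write $\varrho^2=|x|^2+v^2$. The density of $V$ at $(x,v,s)$ is proportional to
$$s^{-\nu-4}\exp\big(-(\varrho^2+\nu)/(2s^2)\big).$$
Define
$$D(x,v,s)=2\kappa+1-\nu+\frac{\nu+2}s+\frac\nu{s^2}-\frac{\nu+\varrho^2}{s^3}.$$
Since $2\kappa+1-\nu<0$, the inequality $D\ge0$ bounds $s$ away from $0$ and $\infty$, and it then bounds $\varrho$. Thus $\mathcal C=\{D\ge0\}$ is a compact subset of $\{s>0\}$. It contains $o=(0,0,1)$, because $D(o)=2\kappa+3$ and $\kappa\ge0$.

The density of $V$ is bounded below by a positive constant on a neighborhood of $\mathcal C$. There is therefore $\alpha_0=\alpha_0(\nu,\kappa)>0$ such that every open half-space whose boundary meets $\mathcal C$ has probability greater than $\alpha_0$. By separation, every convex set with probability at least $1-\alpha_0$ contains $\mathcal C$.

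As in the proof of Theorem 1, assume that the matrices are positive definite, put $t_0=\max_\lambda Q_{\Sigma_\lambda}(\alpha_0)$, and fix $\lambda$ and a pair $(i,j)$. After a rotation, and after adding an idle coordinate if $d=2$, we have $\ell(Z)=f(SN_1,SN_2)$ with $f$ convex, and $Z_i,Z_j$ are linear functions of $SN_1\in\mathbb R^2$. Then $\partial_i\ell\,\partial_j\ell=g(SN_1)$, where $x\cdot\nabla\log g(x)\le2\kappa$.

The function $M(t)=\mathbb E[S^2g(SN_1)\mathbf 1\{\ell\le t\}]$ is finite. By Lemma 2, it is proportional to $\int_{\mathcal A_t}p$, where
$$p(x,v,s)=g(x)\,s^{-\nu-2}\exp\big(-(\varrho^2+\nu)/(2s^2)\big)\mathbf 1\{s>0\}.$$
Moreover $\mathbb P(V\in\mathcal A_{t_0})\ge1-\alpha_0$, so $\mathcal A_{t_0}$ contains $\mathcal C$. Along a ray from $o$, and as long as $s>0$,
$$r\frac d{dr}\log(r^3p)=3+x\cdot\nabla\log g-\frac{\varrho^2}{s^2}+(s-1)\Big(\frac{\varrho^2+\nu}{s^3}-\frac{\nu+2}s\Big)\le D .$$
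This is negative outside $\mathcal C$, and $p$ vanishes once the ray leaves $\{s>0\}$. By Lemma 3, $M$ is concave on $[t_0,\infty)$. Formulas (3) and (4), followed by Lemma 1, prove the first assertion.

For Pareto margins, let $\psi=\Psi'$ and $m_\nu=\psi/\bar\Psi$. For $x>0$, put
$$B_+=\frac{(\nu+x^2)\psi}{\nu x},\qquad B_-=\frac{(\nu+2)x(\nu+x^2)\psi}{\nu(\nu+(\nu+2)x^2)}.$$
Differentiation gives
$$(B_+-\bar\Psi)'=-\frac\psi{x^2},\qquad(\bar\Psi-B_-)'=-\frac{2\nu(\nu+1)\psi}{(\nu+(\nu+2)x^2)^2}.$$
Both differences vanish at infinity, so $B_-\le\bar\Psi\le B_+$. With $u=\nu/(\nu+x^2)$, this reads
$$\nu(1-u)\le xm_\nu(x)\le\nu\Big(1-\frac{\nu+1}{\nu+2}u\Big).$$

For an input of shape $\xi_j$,
$$\frac{T_j''}{T_j'}=(1+\xi_j)m_\nu-\frac{(\nu+1)x}{\nu+x^2}.$$
This is positive for $x\le0$. For $x>0$, it is nonnegative by the lower bound when $\xi_j\ge1/\nu$. Hence $T_j$ is convex.

Put $\xi'=\max(\xi,2/\nu)$. For $x>0$, the upper bound gives
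$$x\frac{T_j''}{T_j'}\le\nu\xi'-1+(\nu+1)u\Big(1-\frac{(1+\xi')\nu}{\nu+2}\Big)\le\nu\xi'-1 .$$
The final bound is trivial for $x\le0$. We can therefore take $\kappa=\nu\xi'-1$, which is less than $(\nu-1)/2$ when $\nu>3$ and $\xi<(\nu+1)/(2\nu)$. ∎

## Appendix B. Proof of the sharpness result

Suppose that, for every $\varepsilon>0$, there is no reversal in $J$. We derive a contradiction in each case of Theorem 3.

**A necessary condition.** Let $[\alpha_1,\alpha_2]\subset J$. We claim that, for every $\Sigma$ and every $h\in\mathcal H((Q_\Sigma(\alpha_2),Q_\Sigma(\alpha_1)))$,
$$\mathbb E_\Sigma\big[S^2h''(\ell)\,T_1'(Z_1)T_2'(Z_2)\big]\ge0. \tag{7}$$
Suppose first that $\Sigma$ is positive definite, and raise $\Sigma_{12}$ slightly. The support of $h'$ stays between the two quantiles. Thus $h(Q(\alpha))$ is unchanged outside $[\alpha_1,\alpha_2]$ and does not decrease inside it. Since $\mathbb Eh(\ell)=\int_0^1h(Q(\alpha))\,d\alpha$, formula (4) gives (7). Singular matrices follow by continuity.

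In cases (i) to (iv), choose
$$Z_1=Z_2=\rho Z_3+\theta N_0,\qquad\rho=\sqrt{1-\theta^2},$$
where $N_0$ is an independent standard normal variable. We take $\theta=0$, except in (iii), where $\theta>0$ and $2\xi\theta^2<1$.

Let $\varepsilon\to0$ in (7). If $h''(\ell)\ne0$, then $Z_3\le b$ for a constant $b$ independent of $\varepsilon$. The integrand is therefore dominated by a multiple of $S^2(T_1'T_2')(\rho b+\theta N_0)$, which is integrable. The limit is $\int(h'\circ T_3)'\,W\ge0$, where
$$W(x)=\frac{\omega(x)\,\mathbb E[(T_1'T_2')(\rho x+\theta N_0)]}{T_3'(x)}.$$
Here $\omega$ is the density of $Z_3$ weighted by $S^2$. It equals $\varphi$ in the Gaussian case and is proportional to $(\nu+x^2)^{(1-\nu)/2}$ in the Student case. As $h$ and $[\alpha_1,\alpha_2]$ are arbitrary, $W$ must be nonincreasing on $\{x:\bar\Psi(x)\in J\}$.

**Case (i).** We have $W=m^2\bar\Phi^{1-\zeta}$, so $(\log W)'=(1+\zeta)m-2x$. This is positive everywhere if $\zeta\ge1$. For $x>0$, (5) also gives
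$$(\log W)'(x)\ge\frac{x\big(3\zeta-1-(1-\zeta)x^2\big)}{x^2+2},$$
which is positive on the stated range when $1/3<\zeta<1$.

**Case (ii).** The function $W$ is proportional to $\exp((\sigma_1+\sigma_2-\sigma_3)x-x^2/2)$. It increases strictly for $x<\sigma_1+\sigma_2-\sigma_3$.

**Case (iii).** As $x\to\infty$, $\log T'(x)=\xi x^2/2+O(\log x)$. Restrict the expectation to $N_0\in[\mu x,\mu x+1]$, with $\mu=2\xi\rho\theta/(1-2\xi\theta^2)$. This gives
$$\liminf_{x\to\infty}\frac{2\log W(x)}{x^2}\ge2\xi(\rho+\theta\mu)^2-\mu^2-1-\xi=\frac{2\xi\rho^2}{1-2\xi\theta^2}-1-\xi .$$
Since $\xi>1/2$, the right-hand side is positive when $\theta^2$ is close enough to $1/(2\xi)$. Then $W(x)\to\infty$.

**Case (iv).** For an input of shape $\xi$, $T'(x)$ is equivalent to a positive multiple of $x^{\nu\xi-1}$. Hence $W(x)$ is equivalent to a positive multiple of $x^{2\nu\xi-\nu-1}$, and it tends to infinity.

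**Case (v).** Let $Z_1$, $Z_2$ and the pair $(Z_3,Z_4)$ be independent, with $\operatorname{corr}(Z_3,Z_4)=-1+\delta$. Put $L_\delta=\Phi(Z_3)+\frac12\Phi(Z_4)$. Then $L_0=(1+U)/2$, where $U=\Phi(Z_3)$ is uniform.

Choose a smooth $h$ such that $H(u)=h'((1+u)/2)$ is nonnegative, nonzero and compactly supported in $\{u:1-u\in J\}\subset(\frac12,1)$. Then $\mathbb Eh''(L_0)=0$.

Let $I=\varphi\circ\Phi^{-1}$. With $z=\Phi^{-1}(u)$, we have $(I^2)'''(u)=4z/\varphi(z)$, which is positive for $u>1/2$. Formula (4), applied to $h''$, gives
$$\frac d{d\delta}\mathbb Eh''(L_\delta)\Big|_{\delta=0}=\frac12\int_0^1h^{(4)}\Big(\frac{1+u}2\Big)I(u)^2\,du=-4\int_0^1H\,(I^2)'''\,du<0 .$$
Thus $\mathbb Eh''(L_\delta)<0$ for small $\delta>0$. Taking $\varepsilon$ small next, we get $\mathbb E[h''(\ell)\varphi(Z_1)\varphi(Z_2)]<0$. By continuity of the quantiles, $h$ is still admissible in (7), which is a contradiction. ∎

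## Appendix C. Proof of the result on sparse vines

**Part (i).** Take $\Sigma\in\mathcal V_K$. Join $i$ and $j$ whenever they form the conditioned pair of an edge with nonzero parameter. The connected components form a partition $\pi$ with at least $d-K$ blocks.

We show by induction on the trees that, for each edge $(i,j\mid D)$, the restriction of $\Sigma$ to $\{i,j\}\cup D$ has zero entries between different blocks. The sets $\{i\}\cup D$ and $\{j\}\cup D$ are singletons or complete unions of edges of the previous tree. Only the entry $(i,j)$ therefore remains to be checked. If $i$ and $j$ lie in different blocks, their partial correlation is zero, so
$$\Sigma_{ij}=\Sigma_{iD}\Sigma_{DD}^{-1}\Sigma_{Dj}.$$
The right-hand side vanishes by the induction hypothesis.

The last edge involves all the variables. Hence $\Sigma\le\Sigma^\pi$, and Theorem 1 gives $G_{\Sigma^\pi}^{-1}(\alpha)\le G_\Sigma^{-1}(\alpha)$.

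Conversely, let $\pi$ have at least $d-K$ blocks. Take a D-vine in which each block is contiguous. Give the parameter $\rho$ to the first-tree edges inside blocks, and zero to all other edges. At most $K$ parameters are nonzero. The resulting Markov chain has a correlation matrix that tends to $\Sigma^\pi$ as $\rho\to1$. Continuity of the quantile concludes the proof.

**Part (ii).** Put $\beta^2=(6+2\xi)/(1-2\xi)$. For a nonzero vector $A\in[0,\infty)^d$, let $Q_A(\alpha)$ be the upper quantile of $\sum_jA_jT(Z_j)$, where the $Z_j$ are independent. We first prove that $Q_A(\alpha)$ is Schur-convex in $A$ for $\alpha\le\bar\Phi(\beta)$. Comparisons of this kind are known for symmetric log-concave laws [17] and for gamma laws [5].

Replace $(A_1,A_2)$ by $\lambda(A_1,A_2)+(1-\lambda)(A_2,A_1)$, and call the resulting sum $L_\lambda$. Since $\mathbb ET(Z_1)^2<\infty$,
$$\frac{d^2}{d\lambda^2}\mathbb Eh(L_\lambda)=(A_1-A_2)^2\,\mathbb E\big[h''(L_\lambda)\,w(Z)\big],\qquad w(x)=(T(x_1)-T(x_2))^2 .$$

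Let $|x|\le1$. If $x_1=x_2$, then $w(rx)=0$ for all $r$. Otherwise, Cauchy's mean value theorem gives a point $y$ with $|y|\le r$ such that
$$r\frac d{dr}\log w(rx)=2\Big(1+\frac{yT''(y)}{T'(y)}\Big)\le4+2\xi+2\xi r^2,$$
where we used (6). Thus $w$ satisfies condition (a) of Proposition 1 with $k=2$.

With $t_0=\max_\lambda Q_\lambda(\bar\Phi(\beta))$, the function $\lambda\mapsto\mathbb Eh(L_\lambda)$ is therefore convex for every $h\in\mathcal H((t_0,\infty))$. Its two endpoint values are equal, so it is at most $\mathbb Eh(L_1)$. By Lemma 1, averaging two weights in this way cannot raise $Q_A(\alpha)$. Every vector majorized by $A$ is obtained from $A$ by finitely many such operations [13, Lemma 2.B.1]. This proves Schur-convexity.

Under $\Sigma^\pi$, the load is a sum of this form whose weights are the block totals, completed by zeros. If $\pi$ has at least $d-K$ blocks, any $q$ of its blocks contain at most $K+q$ indices. The vector of block totals is therefore majorized by
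$$(a_1+\dots+a_{K+1},\,a_{K+2},\dots,a_d,\,0,\dots,0).$$
The partition stated in the theorem thus maximizes the upper quantile of the load, and so minimizes the output quantile. Part (i) applies at this level by (6), which completes the proof. ∎
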